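# A Square-Root Law for Solar Forecast Uncertainty in Online Electric Vehicle Charging Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much welfare an online electric vehicle (EV) reservation system must lose when solar generation is known only up to a factor $\rho$. We use the model of Tucker, Ferguson and Alizadeh, with small demands, on/off charging, and users who value energy at no less than $1+\epsilon$ times the highest grid price, where $\epsilon\ge0$.

If no capacity binds, the optimal competitive ratio over any number of locations is exactly $(1+\epsilon)/(z+\epsilon)$, where $\rho\ln\frac1{1-z}=1+(\rho-1)z$. At $\epsilon=0$ it grows like $\sqrt{\rho/2}$. We also find the exact ratio for one-unit requests at identical locations limited only by their transformers.

For $\epsilon>0$ and all capacity limits, we give a deterministic pricing mechanism whose ratio is independent of the number of chargers. It is optimal up to a constant factor when $\epsilon\ge1$. It remains so for smaller $\epsilon$ if total supply is known within a factor of two, values may reach twice the grid price, and stays may last $D\ge\min\{\rho,\epsilon^{-2}\}$ slots. In that case the forecast adds a term of order $\min\{\sqrt{\rho\ln(eD)},\ \ln(eD)/\epsilon\}$ to the usual logarithmic ratio. All lower bounds hold for randomized mechanisms.

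## I. INTRODUCTION

A parking facility with rooftop solar must accept charging reservations before it knows how much sun it will get. Tucker, Ferguson and Alizadeh [1] model this with a forecast interval for each location and time slot, and they post prices based on its lower endpoint. Two numbers describe such a forecast. The first is $\rho$, the largest ratio between the upper and lower solar estimates. The second is $\kappa$, the same ratio after the transformer limit is added to both.

Suppose that users value a unit of energy between $L$ and $U$ and stay for at most $D$ slots, and that the grid price is at most $\pi$. Proposition 2 of [1] then gives the competitive ratio

$$2\kappa\ln\frac{2R\,(DU-\pi)}{L/R-\pi},\qquad R=2\sum_l\Big(M_l+\frac12\Big),\tag{1}$$

where $M_l$ is the number of chargers at location $l$. This bound does not involve $\rho$, and $\kappa\le2$ once the transformer is as large as the solar array. It therefore suggests that a poor forecast costs little. However, (1) requires $L>R\pi$, and $R=93$ for the facility simulated in [1]. In that range the electricity bill is less than a $1/R$ share of the value served. What a forecast costs when the bill matters is left open.

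Several lines of work bear on this question. The journal version [2] of [1] discounts solar energy. It needs a similar lower bound on values, and its guarantee includes a term linear in $\rho$. Both papers build on the auction in [3]. Papers [4], [5] obtain optimal ratios for classes of convex supply costs, and [6] does so for matching with concave returns. Paper [7] finds the exact ratio for selling several items at a range of prices, and [8] treats multiple knapsacks with an application to EV charging. In [3]–[8], costs and capacities are known. In [9], budgets are unknown but are revealed when they run out. In [10], the horizon lies in a known interval and the loss is logarithmic in the ratio of its endpoints. Paper [11] shows that water-filling is optimal for symmetric concave objectives, whereas unequal sunshine makes our objective asymmetric in an unknown way. We know of no earlier tight bound for an interval forecast of free supply.

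In this paper, we prove three sets of matching bounds under small demands and $L\ge\pi$.

1. When no capacity binds, we find the optimal ratio in closed form (Proposition 1). At $L=\pi$ it rises from the classical $e/(e-1)$ and grows like $\sqrt{\rho/2}$.
2. For one-unit requests at identical locations limited only by their transformers, we find the exact optimal ratio for every forecast with a positive lower endpoint (Proposition 2). This extends the ratio of [7] for an interval of prices to an unknown cost and capacity.
3. For the full model with $L>\pi$, we give upper and lower bounds (Propositions 3 and 4). They show that the optimal ratio is $\Theta(\kappa\ln(eDU/L))$ when $L\ge2\pi$, so $R$ can be removed from (1). For thinner margins no bound of that logarithmic form is possible. Corollary 1 identifies the missing term when $1<\kappa\le2$, $U\ge2\pi$ and stays may be long.

We use the primal-dual method as in [3]–[7], the triangular instance of [12], and the exponential prices and doubling instances of [13]. The main new step in the lower bounds is the choice of where the sun shines. The upper bounds use prices that satisfy the dual inequality for every possible solar level at once.

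Section II gives the model. Section III contains the mechanisms and lower bounds, and Section IV evaluates the resulting formulas.

## II. PROBLEM MODEL

### A. Reservation System and Forecast

Location $l$ has $M_l$ chargers (EVSEs). Each has $C_l$ cables and delivers at most $E_l$ units of energy per slot. We call a pair $i=(l,t)$ of a location and a slot a *cell*. Cell $i$ has a grid price $\pi_i\in[0,\pi]$, a transformer limit $G_i$, and solar generation $s_i\in[\underline s_i,\overline s_i]$. Capacities and forecast endpoints are nonnegative integers, and

$$\overline s_i\le\rho\,\underline s_i,\qquad \overline s_i+G_i\le\kappa(\underline s_i+G_i)\tag{2}$$

for rational numbers $1\le\kappa\le\rho$. Cells with no sun, $\overline s_i=0$, are allowed.

User $n$ has a stay of at most $D$ consecutive slots and an integer demand $h_n\ge1$. She has a value $v_{nl}\in[Lh_n,Uh_n]$ for each location that she accepts. An *option* gives her one cable of one EVSE for the whole stay, and one unit of energy in each of $h_n$ slots of the stay. This on/off charging is the case simulated in [1]. We assume $0<\pi\le L\le U$ and write $L=(1+\epsilon)\pi$.

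Requests arrive one at a time. The mechanism rejects each request or assigns it an option, and the decision is final. The mechanism knows the facility, the forecast, and $L,U,D$. It does not know $s$ or the future requests. As in [1], its allocation must be feasible for every $s$ in the forecast, so the load $y_i$ of cell $i$ may not exceed $\underline s_i+G_i$.

### B. Offline Problem and Competitive Ratio

The social welfare $W$ is the value of the admitted users minus $\sum_i\pi_i(y_i-s_i)^+$. We split it into the margin over the grid price and the solar saving:

$$W=A+S,\qquad A=\sum_{\text{admitted}}v_{nl}-\sum_i\pi_iy_i,\qquad S=\sum_i\pi_i\min\{y_i,s_i\}.\tag{3}$$

The lower bound on values gives

$$A\ge\epsilon\sum_i\pi_iy_i.\tag{4}$$

The offline optimum $\mathrm{OPT}$ knows the requests and $s$, and may load cell $i$ up to $s_i+G_i$. A mechanism is $\alpha$-competitive if $\mathrm{OPT}\le\alpha\,\mathbb E[W]$ for every request sequence and every $s$ in the forecast.

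Let $B$ be the smallest positive number among all $C_l$, $E_l$, $\underline s_i$ and $\underline s_i+G_i$. By *small demands* we mean that $B$ is large. The *optimal ratio* of a class of facilities is the infimum of the $\alpha$ such that every facility in the class with large enough $B$ has an $\alpha$-competitive mechanism.

Our lower bounds hold for arbitrarily large $B$ and for all randomized mechanisms, whether or not they use prices. Their requests can all be submitted before the first slot, so observing the sun as the day passes would not help.

### C. Admission by Posted Prices

Our mechanisms post prices that never decrease. User $n$ takes an available offer that maximizes her value minus her payment, provided this quantity is positive. Otherwise she is rejected. We write $u_n\ge0$ for her utility.

Suppose that only energy is priced and that every option is always on offer. Let $p_i\ge0$ be the final price in cell $i$. The value of any option of user $n$ is at most $u_n$ plus its cost at the final prices. Also, $p_iy-\pi_i(y-s_i)^+\le s_ip_i+G_i(p_i-\pi_i)^+$ for $0\le y\le s_i+G_i$. Summing over the offline solution gives the weak duality bound

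$$\mathrm{OPT}\le\sum_nu_n+\sum_i\big(s_ip_i+G_i(p_i-\pi_i)^+\big).\tag{5}$$

## III. ONLINE PRICING MECHANISMS AND LOWER BOUNDS

### A. Payment Design without Congestion

We first isolate the effect of the forecast. Call an instance *uncongested* if no assignment of options to its users violates a capacity. Define

$$\zeta(x)=\rho\ln\frac1{1-x}-(\rho-1)x-1.\tag{6}$$

This function is strictly increasing on $[0,1)$, with $\zeta(0)<0\le\zeta(1-1/e)$. Let $z\in(0,1-1/e]$ be its root, and put

$$\alpha_0=\frac{1+\epsilon}{z+\epsilon}.$$

The root satisfies $\rho(z^2/2+z^3/3+\cdots)=1-z$, so $z\sim\sqrt{2/\rho}$ as $\rho\to\infty$.

At load $y$, we price energy in cell $i$ at $\pi_ig_i(y)$, where

$$g_i(y)=\alpha_0\min\big\{z,\ (1-z)(e^{y/\overline s_i}-1)\big\}.\tag{7}$$

If $\overline s_i=0$, we set $g_i\equiv\alpha_0z$.

**Proposition 1.** *The optimal ratio on uncongested instances is $\alpha_0$. More precisely:*

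*(a) The prices (7) are $(1+1/B)\alpha_0$-competitive on uncongested instances.*

*(b) Fix integers $1\le\underline s\le\overline s$, let $\rho=\overline s/\underline s$, and let $\alpha<\alpha_0$. With sufficiently many locations, each with forecast $[\underline s,\overline s]$ and price $\pi$, no mechanism is $\alpha$-competitive. This holds with one slot, one-unit requests of value $L$, ample cables and output, and any transformer limit.*

*Proof.* (a) Write $\alpha=\alpha_0$. The definition of $\alpha_0$ gives $(\alpha-1)\epsilon=1-\alpha z$, so $g_i\le\alpha z\le1$. By (4),

$$\sum_nu_n=A+\sum_i\pi_i\sum_{j=0}^{y_i-1}(1-g_i(j))\le\alpha A+\sum_i\pi_i\sum_{j=0}^{y_i-1}(\alpha z-g_i(j)).$$

Cells without sun contribute nothing to the last sum, or to the sum over cells in (5). Fix any other cell, drop its index, and let $\Phi(y)=\int_0^y(\alpha z-g)$. We claim that

$$\Phi(y)+s\,g(y)\le\alpha\min\{y,s\}\qquad\text{for all } y\ge0,\ s\in[\underline s,\overline s].\tag{8}$$

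The function $g$ reaches its cap at $\hat y=\overline s\ln\frac1{1-z}$. Below $\hat y$ we have $\overline sg'=g+\alpha(1-z)$. Hence $\Phi(y)+\overline sg(y)=\alpha\min\{y,\hat y\}$, and the left side of (8) is at most $\alpha y$.

Both $\Phi$ and $g$ are largest at $\hat y$, so the left side is also at most $\alpha(\hat y-\overline sz+sz)$. Since $\zeta(z)=0$,

$$\hat y-\overline sz=\overline s(1-z)/\rho\le s(1-z).$$

This proves (8).

Because $g$ is nondecreasing and $g(0)=0$, we have $\sum_{j<y}(\alpha z-g(j))\le\Phi(y)+g(y)$. By (8) and $s\ge B$, we also have $g(y)\le\alpha\min\{y,s\}/B$. Substituting in (5) gives $\mathrm{OPT}\le\alpha A+(1+1/B)\alpha S$.

(b) Put $N$ locations in a uniformly random order, and let $m=\lfloor zN\rfloor$. In round $j=1,\dots,m$, a batch of $d_j=\overline s$ users arrives, each accepting the locations in positions $j,\dots,N$. A last batch of $(N-m)\underline s$ users accepts positions $m+1,\dots,N$. The first $m$ positions receive solar $\overline s$, and the others receive $\underline s$.

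There are $X=m\overline s+(N-m)\underline s$ users. All of them can be served from solar, so $\mathrm{OPT}=LX$.

Given everything the mechanism has seen through round $r$, position $j\ge r$ is uniform among the $N-r+1$ locations accepted in that round. Therefore, for $j\le m$,

$$\mathbb E[\text{load at position }j]\le\sum_{r=1}^j\frac{d_r}{N-r+1}.\tag{9}$$

We bound solar use by the load at the first $m$ positions and by $\underline s$ at the others. As $N\to\infty$,

$$\frac{\mathbb E[S]}{\pi N\underline s}\le\rho\int_0^z\ln\frac1{1-x}\,dx+1-z+o(1)=1+(\rho-1)z-(1-z)\rho\ln\frac1{1-z}+o(1).$$

By $\zeta(z)=0$, the right side is $z(1+(\rho-1)z)+o(1)$. Thus $\mathbb E[S]\le(z+o(1))\pi X$. Since $A\le\epsilon\pi X$, we obtain $\mathbb E[W]\le(1/\alpha_0+o(1))\mathrm{OPT}$. Some fixed order satisfies the same bound. ∎

The assumption $L\ge\pi$ is needed for the square root. Suppose $L<\pi$, and offer one cell to $\overline s$ one-unit users of value $L$. To have positive expected welfare when $s=\underline s$, a mechanism must keep its expected load below $\underline s\pi/(\pi-L)$. Its ratio when $s=\overline s$ is then at least $\rho(1-L/\pi)$.

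### B. Payment Design with a Transformer Limit

We now include the transformer, so that the procurement cost is the full piecewise linear cost of [1]. In this subsection $h_n=1$, and cable and output limits never bind. All cells have the same price $\pi$, limit $G$ and forecast $[\underline s,\overline s]$, with $\underline s\ge1$ and $\rho=\overline s/\underline s$. Put $K=\underline s+G$ and

$$f_s(y)=\pi(y-s)^+,\qquad f_s^*(p)=sp+G(p-\pi)^+.$$

For a target ratio $\alpha>\alpha_0$, define

$$F(p,y)=\max_{s\in[\underline s,\overline s]}\big\{f^*_s(p)+\alpha f_s(y)\big\}.\tag{10}$$

By convexity in $s$, the maximum is attained at an endpoint. The function $F$ increases in $p\in\mathbb R$ at rate at least $\underline s$. It increases in $y$ at a rate between $0$ and $\alpha\pi$.

Our pricing function $p=p_\alpha$ is the solution of

$$F(p(y),y)=\int_0^y\gamma(x)\,dx,\qquad\gamma=p+(\alpha-1)\max\{p,L\}.\tag{11}$$

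This equation expresses $p(y)$ as a Lipschitz function of $y$ and of the integral. By the Picard–Lindelöf theorem it has a unique continuous solution on $[0,\infty)$, and $p(0)=0$.

**Lemma 1.** *For $\alpha>\alpha_0$, the function $p_\alpha$ is increasing.*

*Proof.* For each endpoint $s$, let $\Gamma_s(y)=\int_0^y\gamma-\alpha f_s(y)$. Then $p=\min_s(f_s^*)^{-1}(\Gamma_s)$, and the minimizing endpoints are those that attain the maximum in (10).

Put $p_0=\alpha\pi-(\alpha-1)L\le\pi$. Almost everywhere $\Gamma_s'\ge p-p_0$. So once $p$ exceeds $p_0$, it increases forever. This settles the case $p_0<0$.

Otherwise let $x=p_0/(\alpha\pi)=(1+\epsilon)/\alpha-\epsilon$, which lies in $[0,z)$. The function

$$q(y)=(\alpha-1)L(e^{y/\overline s}-1)=\alpha\pi(1-x)(e^{y/\overline s}-1)$$

reaches $p_0$ at $\hat y=\overline s\ln\frac1{1-x}<\overline s$. Substitute $p=q$ on $[0,\hat y]$. Both the integral in (11) and the $\overline s$ term of (10) equal $\overline sq$. The $\underline s$ term is no larger provided that

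$$\phi(y)=\alpha\pi(y-\underline s)-(\overline s-\underline s)q(y)\le0.$$

On this interval $\overline sq'\le\alpha\pi$, so $\phi$ increases. Moreover $\phi(\hat y)=\alpha\pi\underline s\,\zeta(x)<0$. Hence $p=q$ on $[0,\hat y]$.

Since $\phi(\hat y)<0$, every endpoint $s$ that attains the maximum at $\hat y$ satisfies $s>\hat y$. For such $s$ we have $\Gamma_s'=\gamma>0$ near $\hat y$. So $p$ increases past $p_0$. ∎

Define

$$\alpha^\star=\inf\{\alpha>\alpha_0:\ p_\alpha(K)\ge U\}.$$

The set is nonempty, because $\Gamma_s(K)\ge\pi(\alpha\underline s-K)$ tends to infinity with $\alpha$. Scaling $\underline s,\overline s,G$ by a common factor changes neither $p_\alpha(K)$ nor $\alpha^\star$.

**Proposition 2.** *For one-unit requests and identical cells limited only by their transformers, the optimal ratio is $\alpha^\star$. More precisely, let $\alpha>\alpha_0$.*

*(a) If $p_\alpha(K)\ge U$ and $\underline s>\alpha$, posting $p_\alpha(y_i)$ in each cell is $\alpha/(1-\alpha/\underline s)$-competitive.*

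*(b) If $p_\alpha(K)<U$, no mechanism is $\alpha$-competitive with sufficiently many locations, even with one slot.*

*Proof.* The first sentence follows from (a), (b) and Proposition 1(b).

(a) Nobody buys at load $K$, so the allocation is feasible. A user who buys at load $j$ has value $v\ge\max\{p(j),L\}$, and hence $\alpha v-u_n\ge\gamma(j)$. By Lemma 1,

$$\sum_{j<y}\gamma(j)\ge\int_0^y\gamma-(\gamma(y)-\gamma(0))\ge\int_0^y\gamma-\alpha p(y).$$

Using (11) and $f_s^*(p)\ge\underline sp$, we get

$$\alpha W-\sum_nu_n\ge\sum_i\big(f^*_{s_i}(p(y_i))-\alpha p(y_i)\big)\ge(1-\alpha/\underline s)\sum_if^*_{s_i}(p(y_i)).$$

The claim follows from (5).

(b) Let $I(y)=\int_0^y(L-p)^+$ and $\hat V(y)=\int_0^y\max\{p,L\}$. The function $I$ is nondecreasing and concave, and (11) reads

$$F(p(y),y)=\alpha\hat V(y)-I(y).\tag{12}$$

Let $\tilde y$ be the point of $[0,K]$ where $p=L$, or $K$ if there is none. Then $I(\tilde y)=I(K)$. Fix $\eta>0$ with $2\eta e^{\alpha K}<U-p(K)$.

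Put $N$ locations in a uniformly random order. We describe the requests together with an offline solution. The *slack* of a position is $\alpha$ times the mechanism's expected welfare there, minus the offline welfare there. It suffices to make the total slack negative.

*First phase.* Set $x_0=0$. While $x_{j-1}<\tilde y$, define round $j$ as follows.

- Let $\sigma_j$ be an endpoint attaining the maximum in $F(p(x_{j-1}),x_{j-1})$. Position $j$ receives solar $\sigma_j$.
- Let $d_j=\sigma_j$ if $p(x_{j-1})\le\pi$, and $d_j=\sigma_j+G$ otherwise. A batch of $d_j$ users of value $L$ arrives, accepting positions $j,\dots,N$.
- Set $x_j=x_{j-1}+d_j/(N-j+1)$.

Since $d_j\ge1$ and the harmonic series diverges, for large $N$ this stops after $m<N$ rounds, and $N-m\to\infty$ as $N\to\infty$. Also $\tilde y\le x_m\le K+\overline s+G$.

The offline solution serves round $j$ at position $j$. It earns

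$$Ld_j-f_{\sigma_j}(d_j)=f^*_{\sigma_j}(p(x_{j-1}))+I'(x_{j-1})\,d_j.$$

By (9), the mechanism's expected load there is at most $x_j$. The function $Ly-f_{\sigma_j}(y)$ is concave, nondecreasing and $L$-Lipschitz. So the mechanism's expected welfare there is at most $Lx_{j-1}-f_{\sigma_j}(x_{j-1})+L(x_j-x_{j-1})$. By (12) and $\hat V(x_{j-1})=Lx_{j-1}$, the slack of position $j$ is at most

$$I(x_{j-1})-I'(x_{j-1})\,d_j+\alpha L(x_j-x_{j-1}).$$

Concavity gives $I'(x_{j-1})d_j\ge(N-j+1)(I(x_j)-I(x_{j-1}))$. The slack is therefore at most

$$(N-j+2)I(x_{j-1})-(N-j+1)I(x_j)+\alpha L(x_j-x_{j-1}).$$

This telescopes. Since $I(x_m)\ge I(K)$, the first $m$ positions have total slack at most

$$\alpha Lx_m-(N-m)I(K).\tag{13}$$

*Second phase.* Take values $L=v_0<\dots<v_J=U$ with gaps at most $\eta$, where $J=0$ if $L=U$. In stage $r$, each of the $N-m$ remaining locations receives $\overline s+G$ users of value $v_r$ who accept only that location.

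Let $Y_r$ and $V_r$ be the expected load and the expected admitted value after stage $r$, averaged over these locations and including the first phase. Then $V_0=LY_0$, $V_r-V_{r-1}=v_r(Y_r-Y_{r-1})$, and $Y_J\le K$. We claim that some $r$ satisfies

$$\alpha V_r-F(v_r,Y_r)\le I(K)-\eta.\tag{14}$$

Suppose not. Let $\psi=v_r$ on $[Y_{r-1},Y_r)$, where $Y_{-1}=0$, and let $\psi=U$ on $[Y_J,K]$. Put $V(y)=\int_0^y\psi$ and $\Delta=(V-\hat V)^+$. Note that $V(Y_r)=V_r$.

For $y\in[Y_0,K]$, take the largest $r$ with $Y_r\le y$. Since $\psi\ge L\ge\pi$, the function $\alpha V(\cdot)-F(v_r,\cdot)$ is nondecreasing. The failure of (14), together with $I(y)\le I(K)$ and (12), gives

$$F(v_r,y)\le\alpha V(y)-I(K)+\eta\le F(p(y),y)+\alpha\Delta(y)+\eta.$$

As $F$ increases in its first argument at rate at least one,

$$v_r\le p(y)+\alpha\Delta(y)+\eta.\tag{15}$$

Now $\psi(y)\le v_r+\eta$, and $\psi=L$ below $Y_0$. Hence $\psi\le\max\{p,L\}+2\eta+\alpha\Delta$ on all of $[0,K]$, which implies $\Delta(y)\le\int_0^y(2\eta+\alpha\Delta)$. Grönwall's inequality yields $2\eta+\alpha\Delta(K)\le2\eta e^{\alpha K}$. At $y=K$ we have $r=J$, so (15) gives $U\le p(K)+2\eta e^{\alpha K}$. This contradicts the choice of $\eta$ and proves (14).

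End the sequence after a stage $r$ that satisfies (14). Give all remaining locations the endpoint $\sigma$ that attains the maximum in $F(v_r,Y_r)$. These choices depend on the mechanism but not on its random bits.

At each remaining location, the offline solution serves $\sigma+G$ users of stage $r$ and earns $f_\sigma^*(v_r)$. By Jensen's inequality, the mechanism earns at most $V_r-f_\sigma(Y_r)$ on average. The average slack of these positions is thus at most $I(K)-\eta$. Adding (13), the total slack is at most $\alpha Lx_m-(N-m)\eta$, which is negative for large $N$. ∎

As a check, put $\pi=0$ and $\rho=1$ in (11). The condition $p_\alpha(K)=U$ becomes $\alpha\big(1-\ln\frac{\alpha}{\alpha-1}\big)=\ln(U/L)$, which is the ratio of [7] for an interval of prices.

### C. Online Mechanism for the Full Model

We return to general requests and facilities, and assume $L>\pi$. A *resource* $r$ is the set of cables of an EVSE in one slot, the output of an EVSE in one slot, or the supply of a cell. Its safe capacity $Q_r$ is $C_l$, $E_l$ or $\underline s_i+G_i$, respectively.

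An option uses one unit of each of at most $3D$ resources. By (2), the offline solution uses at most $\kappa Q_r$ units of resource $r$. We may therefore discard options that use a resource with $Q_r=0$. Set

$$\mu_1=L-\pi,\quad\lambda_1=\ln\frac{6D^2U}{L-\pi},\qquad\mu_2=\pi,\quad\lambda_2=\ln(6D^2),$$

$$\Psi=\min\Big\{\sqrt{12\kappa\rho\lambda_2},\ \frac{12\kappa\lambda_2}{\epsilon}\Big\},\qquad a=\max\{1,\Psi\}.$$

The mechanism offers two tariffs. The first protects the margin. The second attracts load to cells that may be sunny. Each tariff $j$ owns $q_r=\lfloor Q_r/2\rfloor$ units of resource $r$. After selling $x$ of them, it charges the fee

$$P_{jr}(x)=\frac{\mu_j}{6D}\,e^{\lambda_jx/q_r}\tag{16}$$

for the next one.

**Algorithm 1: TwoTariffReservation.** For each arriving user:

1. Call cell $i$ *open* if its total load is below $\overline s_i/a$, and *closed* otherwise.
2. Under each tariff, offer every option none of whose resources is sold out in that tariff.
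3. Under tariff 1, charge the fees (16), plus $\pi_i$ for each unit of energy in cell $i$.
4. Under tariff 2, charge the fees (16), plus $\pi_i$ for each unit of energy in a closed cell $i$. Energy in open cells is free.
5. Give the user her best offer if its utility is positive, and update the loads and fees.

**Proposition 3.** *If $L>\pi$ and $B\ge3\lambda_1$, Algorithm 1 is feasible for every $s$ in the forecast and is $(24\kappa\lambda_1+2\Psi)$-competitive.*

*Proof.* Feasibility follows from $2q_r\le Q_r$.

Let $x_{jr}$ be the final sales of resource $r$ under tariff $j$, and let $T_j$ be the total fees collected under that tariff. We have $q_r\ge Q_r/3\ge\lambda_j$, so $e^{\lambda_j/q_r}-1\le2\lambda_j/q_r$. Summing the geometric series of fees gives

$$\sum_rQ_r\big(P_{jr}(x_{jr})-P_{jr}(0)\big)\le6\lambda_jT_j.\tag{17}$$

Consider a user $n$ whom the offline solution serves with option $o$. Let $w_{1n}$ be the value of $o$ minus the grid price of its energy. Let $w_{2n}$ be $\pi$ times the number of its energy units that lie in cells still open at the end. For $j=1,2$ we claim that

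$$w_{jn}\le u_n+\sum_{r\in o}P_{jr}(x_{jr}).\tag{18}$$

If a resource of $o$ ends sold out in tariff $j$, this holds because $P_{1r}(q_r)=DU\ge w_{1n}$ and $P_{2r}(q_r)=D\pi\ge w_{2n}$. Otherwise $o$ was offered to user $n$ under tariff $j$, at fees no higher than the final ones. Its value minus its energy charge was at least $w_{jn}$. For $j=2$ this uses $v_{nl}\ge\pi h_n$ and the fact that a cell open at the end was always open. This proves (18).

If $w_{jn}>0$, then $w_{jn}\ge\mu_j\ge2\sum_{r\in o}P_{jr}(0)$. So in all cases

$$w_{jn}\le2u_n+2\sum_{r\in o}\big(P_{jr}(x_{jr})-P_{jr}(0)\big).$$

Summing over the offline users and applying (17), we get

$$\sum_nw_{jn}\le2\sum_nu_n+12\kappa\lambda_jT_j.$$

The offline margin is $\sum_nw_{1n}$. The offline solar saving in cells that end open is at most $\sum_nw_{2n}$. In a cell that ends closed, $s_i\le a\min\{y_i,s_i\}$, so the offline saving in these cells is at most $aS$. Therefore

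$$\mathrm{OPT}\le4\sum_nu_n+12\kappa\lambda_2T_2+12\kappa\lambda_1T_1+aS.\tag{19}$$

Let $Z$ be the total grid price of the energy given away. Then $\sum_nu_n+T_1+T_2=A+Z$. Moreover $T_1\le A$, because each tariff 1 user pays less in fees than her margin and all margins are nonnegative.

By (4), $Z\le A/\epsilon$. Cell $i$ gives away at most $\min\{y_i,\lceil\overline s_i/a\rceil\}$ units. We have $\lceil\overline s_i/a\rceil\le(1+\rho/a)s_i$, since $s_i\ge1$ whenever $\overline s_i>0$. Hence also $Z\le(1+\rho/a)S$. Together these give

$$A+Z\le\big(1+\min\{\rho/a,1/\epsilon\}\big)W.$$

By the choice of $a$, the first two terms of (19) sum to at most $12\kappa\lambda_2(A+Z)\le(12\kappa\lambda_2+\Psi)W$. The last two sum to at most $(12\kappa\lambda_1+\Psi)W$. Since $\lambda_2\le\lambda_1$, the result follows. ∎

### D. Lower Bounds for the Full Model

Parts (a) and (b) below adapt the standard doubling argument. Part (c) shows that competition for cables and uncertainty about the sun compound each other.

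**Proposition 4.** *Let $L>\pi$. For each of the following quantities, there are facilities with one location, one EVSE and arbitrarily large $B$ on which no mechanism has a smaller competitive ratio:*

*(a) $\kappa\big(1+\frac12\lfloor\log_2D\rfloor+\frac12\lfloor\log_2(U/L)\rfloor\big)$;*

*(b) $1+\frac12\big\lfloor\log_2\frac{U-\pi}{L-\pi}\big\rfloor$;*

*(c) if $\kappa>1$, and $k\ge1$ and $J\ge0$ are integers with $k2^J\le D$,*

$$\frac{(1+\epsilon)H}{\epsilon+1/k+kH/\rho},\qquad\text{where }H=1+J/2.$$

*Proof.* Each instance consists of rounds $0,\dots,\tau$. The last round $\tau\le J$ is random, with $\Pr[\tau\ge j]=2^{-j}$ for $0\le j\le J$. Thus $\mathbb E[2^\tau]=1+J/2=H$. In each instance the mechanism can admit at most $Q$ users in total, where $Q$ is any positive integer that makes the data integral. If it admits $X_j$ users in round $j$ of the longest sequence, then

$$\mathbb E\Big[\sum_{j\le\tau}2^jX_j\Big]=\sum_{j\le J}\mathbb E[X_j]\le Q.\tag{20}$$

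Capacities that we do not mention are ample.

(a) Let $\pi_i=G_i=0$, $\underline s_i=Q$ and $s_i=\overline s_i=\kappa Q$. Round $j$ has $\kappa Q$ users of value $2^jL$. They arrive in slot 1 and need every slot of their stay. By first doubling the value per unit and then doubling the stay, we reach $J=\lfloor\log_2(U/L)\rfloor+\lfloor\log_2D\rfloor$. By (20), $\mathbb E[W]\le LQ$. Serving the last round gives $\mathbb E[\mathrm{OPT}]\ge\kappa LQH$.

(b) Use one slot with no sun, price $\pi$ and $G_i=Q$. Round $j$ has $Q$ users of value $\pi+2^j(L-\pi)$, and $J=\lfloor\log_2\frac{U-\pi}{L-\pi}\rfloor$. Then $\mathbb E[W]\le(L-\pi)Q$ and $\mathbb E[\mathrm{OPT}]\ge(L-\pi)QH$.

(c) The EVSE has $Q$ cables. Every slot has price $\pi$, forecast $[Q/\rho,Q]$, and a transformer large enough to satisfy (2). Round $j$ has $Q$ users with stay $\{1,\dots,k2^j\}$, demand $2^j$ and value $2^jL$. All users need a cable in slot 1.

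Choose a residue class modulo $k$ uniformly and independently of $\tau$. Slots in that class receive solar $Q$, and the others receive $Q/\rho$. The stay of the last round contains exactly $2^\tau$ sunny slots. That round can therefore be served entirely from solar, and $\mathbb E[\mathrm{OPT}]\ge LQH$.

By (20), the mechanism delivers at most $Q$ units of energy in expectation, so $\mathbb E[A]\le\epsilon\pi Q$. Its schedule is independent of the residue class, so its expected load in sunny slots is at most $Q/k$. The other slots that it can use hold at most $k2^\tau Q/\rho$ units of solar. Thus $\mathbb E[W]\le\pi Q(\epsilon+1/k+kH/\rho)$. ∎

**Corollary 1.** *Let $L>\pi$ and $\Lambda=\ln\frac{eDU}{L-\pi}$. The optimal ratio of the full model satisfies the following, with absolute constants.*

*(i) If $L\ge2\pi$, it is $\Theta(\kappa\Lambda)$.*

*(ii) If $1<\kappa\le2$, $U\ge2\pi$ and $D\ge\min\{\rho,\epsilon^{-2}\}$, it is*

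$$\Theta\Big(\Lambda+\min\Big\{\sqrt{\rho\ln(eD)},\ \frac{\ln(eD)}{\epsilon}\Big\}\Big).$$

*Proof.* Both upper bounds follow from Proposition 3, since $\lambda_1\le2\Lambda$ and $\lambda_2\le2\ln(eD)$. In case (i) we have $L-\pi\ge L/2$, so Proposition 4(a) gives $\Omega(\kappa\Lambda)$.

In case (ii) we have $U-\pi\ge U/2$, so parts (a) and (b) give $\Omega(\Lambda)$. For the second term take $J=\lfloor\frac12\log_2D\rfloor$, so that $H=\Theta(\ln(eD))$. Put $k_0=\min\{\sqrt{\rho/H},1/\epsilon\}\le\sqrt D$. The second term is then $\Theta(Hk_0)$.

If $k_0<1$, this is $O(\Lambda)$. Otherwise apply part (c) with $k=\lfloor k_0\rfloor$. The denominator there is at most $4/k_0$, so the ratio is at least $Hk_0/4$. ∎

## IV. NUMERICAL EVALUATION

The numbers in this section are evaluations of the formulas above. Table I shows the optimal ratio without congestion. A wide forecast matters little when users pay twice the grid price, and much more when margins are thin.

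**Table I. The optimal uncongested ratio $\alpha_0$.**

| $\rho$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $z$ | 0.632 | 0.536 | 0.410 | 0.324 | 0.126 |
| $\epsilon=0$ | 1.58 | 1.87 | 2.44 | 3.09 | 7.91 |
| $\epsilon=0.1$ | 1.50 | 1.73 | 2.16 | 2.59 | 4.86 |
| $\epsilon=1$ | 1.23 | 1.30 | 1.42 | 1.51 | 1.78 |

For Proposition 2, take $G=\overline s=2\underline s$, $\pi=1$, $L=4$ and $U=20$. For $\alpha$ near the optimum, the upper endpoint attains the maximum in (10) throughout $[0,K]$. Solving (11) gives

$$p_\alpha(K)=1+\big(4e^{\alpha(1-b)/2}-1\big)e^{\alpha/4},\qquad b=\ln\frac{4\alpha-3}{4\alpha-4}+2\ln\frac{4\alpha}{4\alpha-3}.$$

Hence $\alpha^\star\approx3.58$, and this guarantee holds for any number of locations. With $D=1$, bound (1) is about $15.6$ for a single EVSE and is undefined for any larger facility.

Finally, take one EVSE with $D=k\ge2$, $\epsilon=1/k$, $\rho=k^2$, $\kappa=2$ and $U=2\pi$. Proposition 4(c) with $J=0$ gives a ratio of at least $k/3$, while $\kappa\Lambda=O(\ln k)$. At thin margins, the optimal ratio can thus be exponentially larger than a logarithmic bound of the kind in (1).

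## V. CONCLUSION

We have measured the cost of an interval solar forecast in the reservation model of [1], under small demands and on/off charging. When values are at least twice the grid price, the logarithmic form of (1) is optimal up to a constant once its dependence on the number of EVSEs is removed. When values approach the grid price, a square-root dependence on the forecast ratio appears, and neither randomization nor a larger transformer avoids it. We obtained exact ratios for uncongested instances and for one-unit requests at identical transformer-limited locations. For the full model at thin margins, we have not shown that our bounds match when $\kappa$ is large, stays are short, or $U<2\pi$. These cases remain open, as does the exact constant for multi-slot requests under congestion.
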